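\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Dimension-Free Robustness to Incorrect Priors:\\
Single-Stage Decisions, Linear Quadratic Control,\\ and a Two-Stage Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the loss of a policy designed for an incorrect prior, uniformly in the dimension of the state. Consider first quadratic cost, additive white Gaussian noise, and arbitrary priors on the unit ball. We show that the policy designed for a prior at Wasserstein distance $\eps$ from the true one costs at most $5\eps/\sqrt\delta$ more than the true optimum with the noise variance multiplied by $1+\delta$, for every $\delta\in(0,1]$ and at every noise level. A converse holds when the true prior spans at most half of the dimensions. The worst loss from a vanishing error in the prior then equals the loss from a vanishing increase in the noise. Next consider finite alphabets and memoryless channels whose output laws are linearly independent and have finite mutual divergences. Robustness for all bounded additive costs holds if and only if the minimum mean square error is insensitive to the random failure of a vanishing fraction of the sensors. Every stationary prior has this property. The Gaussian upper bound extends to discounted linear quadratic Gaussian control with a non-Gaussian prior and a sensor on each coordinate, under norm and second moment bounds. General multi-stage problems behave differently: in a two-stage example, on a whole interval of noise levels, no policy is nearly optimal for both of two priors whose distance tends to zero.
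\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

We first describe the model. A state $X$ has law $P$, the prior. A decision maker observes $Y\sim Q(\cdot|X)$, takes the action $\gamma(Y)$, and pays $c(X,\gamma(Y))$. Let
\[
J(P,Q,\gamma)=E[c(X,\gamma(Y))],\qquad J^*(P,Q)=\inf_\gamma J(P,Q,\gamma).
\]
We write $P\otimes Q$ for the law of $(X,Y)$ and $PQ$ for the law of $Y$. All our channels have strictly positive densities. Hence the laws $PQ$ have the same null sets for all $P$, and Bayes' rule is defined for every prior.

Suppose that the decision maker believes the prior to be $P'$ and uses a policy $\gamma_{P'}$ that is optimal for it. The \emph{mismatch loss} is
\[
L(P,P')=J(P,Q,\gamma_{P'})-J^*(P,Q).
\]
Our statements hold for every choice of $\gamma_{P'}$. We use the same notation in multi-stage problems, where a policy maps the observations received so far to an action.

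Kara and Y\"uksel \cite{KY} asked when $L(P,P')\to0$ as $P'\to P$. For bounded costs they proved this under convergence in total variation. They also proved it under weak convergence, for a fixed system with continuous data, compact actions, and a channel that is continuous in total variation.

These results say little when the state has a large number $d$ of coordinates. A model of such a state is usually a little wrong in many coordinates. For instance, the product priors $\mathrm{Ber}(1/2)^{d}$ and $\mathrm{Ber}(1/2+\eps)^{d}$ become mutually singular as $d$ grows, and so do their noisy observations. The policy $\gamma_{P'}$ is then applied to data that its own model regards as exponentially unlikely. Moreover, $P'$ may have a component of tiny mass that explains these data better than the rest of $P'$ does. The posterior then concentrates on that component, about which a small Wasserstein distance says nothing.

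We address three problems.

\medskip\noindent\textbf{Problem 1: Single-stage robustness in high dimension.}
For which true models is $L(P,P')$ small for every $P'$ close to $P$ in Wasserstein distance, uniformly in the dimension?

\medskip\noindent\textbf{Problem 2: Multi-stage robustness.}
Does the answer carry over to control?

\medskip\noindent\textbf{Problem 3: Learned priors.}
How accurate must an estimated prior be for the resulting policy to be nearly optimal?

\medskip
We answer Problem 1 by comparing an error in the prior with a degradation of the sensors. Let $Q_s$ add white Gaussian noise of variance $s$, and let $c(x,u)=|x-u|^2$. For any two priors on the unit ball of $\R^d$, any $s>0$ and any $\delta\in(0,1]$, we prove
\begin{equation}\label{eq:intro}
J(P,Q_s,\gamma_{P'})\le J^*(P,Q_{(1+\delta)s})+\frac{5\,W_2(P,P')}{\sqrt\delta}.
\end{equation}

Section~\ref{sec:single} contains this inequality, a converse for priors spanning at most $d/2$ dimensions, and an application to random linear sensors. It also gives a necessary and sufficient condition for robustness with finite alphabets and general additive costs, under Assumption~\ref{as:channel} on the channel. Section~\ref{sec:multi} shows that dimension-free robustness can fail with two stages, even for a product prior, and that an analogue of \eqref{eq:intro} holds for linear quadratic control. Section~\ref{sec:learn} treats Problem 3 for stationary priors on a finite alphabet.

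\subsection{Literature review}

The results of \cite{KY} were extended to incorrect transition kernels in \cite{KY2} and combined with filter stability in \cite{MY}. Continuity of the minimum mean square error in the prior was studied in \cite{WV}, and Wasserstein continuity of the entropy of a channel output in \cite{PW}. Rebeschini and van Handel \cite{RvH} showed that filters with infinitely many sensors can undergo phase transitions, and they stressed the need for dimension-free estimates.

The closest result to \eqref{eq:intro} is Verd\'u's formula \cite{Verdu}. It expresses $2D(PQ_s\|P'Q_s)$ as the integral of the quadratic mismatch loss over all signal-to-noise ratios below $1/s$. For a fixed pair of close priors, the loss is therefore small at most noise levels. The exceptional levels depend on $P'$, so the formula does not bound the loss at a given level, or the worst loss over a neighborhood of $P$. Inequality \eqref{eq:intro} does both.

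At a fixed noise level, the bounds of \cite{JZ,SG} control the loss by the Hellinger distance between $PQ$ and $P'Q$, with constants that depend on the dimension. In our regime that distance is close to its maximum. Jalal et al.\ \cite{Jalal} proved that posterior sampling in compressed sensing tolerates Wasserstein errors in an arbitrary prior, up to constant factors in the error and in the number of measurements. Here we ask for a vanishing excess over the optimal cost. Asymptotic formulas under mismatch have been derived for particular product priors; see, e.g., \cite{BCPS,MBB}.

Several familiar ideas enter our proofs. These are Stein's integration by parts \cite{Stein}, the entropy method for transportation inequalities \cite{BLM}, the harmonic mean formula for leave-one-out predictive densities \cite{GD}, and averaging over a small perturbation of the channel, as in \cite{Mont}. Equation \eqref{eq:calib} below is an approximate form, under an incorrect prior, of the Nishimori identity \cite{Nish}.

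\subsection{Relative entropy and some supporting results}

We write $|\cdot|$ for the Euclidean norm, $W_2$ for the quadratic Wasserstein distance, and $D(\cdot\|\cdot)$ for relative entropy. Throughout,
\[
K=D(PQ\|P'Q).
\]
By data processing and convexity, for every coupling $(X,X^\circ)$ of $P$ and $P'$,
\begin{equation}\label{eq:K}
K\le D(P\|P'),\qquad K\le E\,D\big(Q(\cdot|X)\,\|\,Q(\cdot|X^\circ)\big).
\end{equation}
For the Gaussian channel this gives $sK\le W_2(P,P')^2/2$.

Expectations refer to the following model unless a subscript says otherwise. The pair $(X,Y)$ has the true law $P\otimes Q$. Given $(X,Y)$, the variable $X'$ is drawn from the posterior that the incorrect prior $P'$ assigns to $Y$. The conditional law of $X'$ given $Y$ is the same as under $P'\otimes Q$, so
\begin{equation}\label{eq:joint}
D\big(\mathrm{law}(X',Y)\,\|\,P'\otimes Q\big)=K.
\end{equation}

\begin{lemma}\label{lem:entropy}
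Let $\mathsf P$ and $\mathsf Q$ be probability measures with $D(\mathsf P\|\mathsf Q)\le K<\infty$.
\begin{enumerate}
\item[(i)] Suppose that under $\mathsf Q$ the vector $N$ is standard Gaussian in $\R^d$ and independent of $\xi$. Then $E_{\mathsf P}|N|^2\le4K+2d$ and $E_{\mathsf P}\big|E_{\mathsf P}[N|\xi]\big|^2\le2K$.
\item[(ii)] Suppose that under $\mathsf Q$, conditionally on some $\sigma$-field, $f$ is a sum of $k$ independent centered terms of absolute value at most $b$. Then $E_{\mathsf P}f\le b\sqrt{2kK}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the variational inequality $E_{\mathsf P}h\le K+\log E_{\mathsf Q}e^h$ \cite{BLM}. For (i), first take $h=|N|^2/4$, for which $E_{\mathsf Q}e^h=2^{d/2}$. Then take $h=\ip{g(\xi)}{N}-|g(\xi)|^2/2$ with $g(\xi)=E_{\mathsf P}[N|\xi]$, for which $E_{\mathsf Q}e^h=1$. For (ii), take $h=\lambda f$, apply Hoeffding's bound $\log E_{\mathsf Q}e^{\lambda f}\le k\lambda^2b^2/2$, and optimize over $\lambda>0$.
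\end{proof}

Finally, if $\varphi:(0,\infty)\to[0,b]$ is nondecreasing, then the substitution $s=e^t$ and Fubini's theorem give
\begin{equation}\label{eq:mono}
\int_0^\infty\big[\varphi((1+\delta)s)-\varphi(s)\big]\frac{ds}{s}\le b\log(1+\delta)\le b\delta .
\end{equation}

\section{Robustness for Single-Stage Problems}\label{sec:single}

\subsection{Gaussian channels}

Let $Y=X+\sqrt s\,Z$, where $Z$ is standard Gaussian in $\R^d$. For a symmetric matrix $0\preceq\Gamma\preceq I$, put $\ip xy_\Gamma=\ip x{\Gamma y}$ and take the cost $c(x,u)=|x-u|_\Gamma^2$. Write $J_s^*=J^*(P,Q_s)$. Let $m(y)$ and $m'(y)$ be the posterior means under $P$ and $P'$. For priors with finite second moments, these are the optimal policies, uniquely so up to null sets and the kernel of $\Gamma$.

\begin{theorem}\label{thm:gauss}
Let $P$ have a finite second moment, and let $P'$ be any prior with $K<\infty$. Fix $x_0\in\R^d$ and put $V=E|X-x_0|^2$ and $V'=E|X'-x_0|^2$. For every $\delta>0$,
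\begin{equation}\label{eq:main}
E|X-m'(Y)|_\Gamma^2\le J^*_{(1+\delta)s}+\sqrt{8sK}\,\Big(\sqrt{(1+1/\delta)V}+\sqrt{V'}\Big).
\end{equation}
For $\delta\le1$ we also have
\begin{equation}\label{eq:main2}
E|X-m'(Y)|_\Gamma^2\le J^*_{(1+\delta)s}+11\sqrt{sK(V+sd)/\delta}+6sK .
\end{equation}
\end{theorem}

\begin{proof}
Translate and rescale so that $x_0=0$ and $s=1$. Put $Z'=Y-X'$. Under $P'\otimes Q_1$ this vector is standard Gaussian and independent of $X'$. By \eqref{eq:joint} and Lemma~\ref{lem:entropy}(i),
\begin{equation}\label{eq:res}
E|Z'|^2\le4K+2d,\qquad E\big|E[Z'|X']\big|^2\le2K .
\end{equation}
In particular, $X'$ and $m'=m'(Y)=E[X'|Y]$ are square integrable. We show that $m-m'$ is almost orthogonal both to $m'$ and to every function of a slightly noisier observation.

\emph{Step 1.} Differentiating Bayes' formula shows that $m'$ is smooth and that its Jacobian is the covariance matrix $\Sigma'(y)$ of the incorrect posterior. The entries of $\Sigma'(Y)$ are integrable, because $E\tr\Sigma'(Y)\le E|X'|^2$. Gaussian integration by parts in the true noise $Z$ therefore gives
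\[
E\ip Z{m'}_\Gamma=E\tr(\Gamma\Sigma'(Y))=E|X'|_\Gamma^2-E|m'|_\Gamma^2 .
\]
On the other hand,
\[
E\ip Y{m'}_\Gamma=E\ip Y{X'}_\Gamma=E|X'|_\Gamma^2+E\ip{Z'}{X'}_\Gamma .
\]
Subtract the first identity from the second and use $E\ip X{m'}_\Gamma=E\ip m{m'}_\Gamma$. This gives
\begin{equation}\label{eq:calib}
E\ip{m-m'}{m'}_\Gamma=E\ip{Y-X'}{X'}_\Gamma .
\end{equation}
Conditioning the right side on $X'$ and using \eqref{eq:res}, we get
\begin{equation}\label{eq:step1}
\big|E\ip{m-m'}{m'}_\Gamma\big|\le\sqrt{2KV'}.
\end{equation}

\emph{Step 2.} Let $Z_1$ be a standard Gaussian vector independent of $(X,X',Y)$, and put
\[
\widetilde Y=Y+\sqrt\delta\,Z_1,\qquad
N=\frac{\sqrt\delta\,Z-Z_1}{\sqrt{1+\delta}},\qquad
N'=\frac{\sqrt\delta\,Z'-Z_1}{\sqrt{1+\delta}} .
\]
The vector $N$ is standard Gaussian and independent of $(X,Z+\sqrt\delta Z_1)$, hence of $\widetilde Y$. In the same way, $N'$ is standard Gaussian and independent of $\widetilde Y$ when $(X',Y)$ has law $P'\otimes Q_1$. Adjoining $Z_1$ does not change the relative entropy in \eqref{eq:joint}, so Lemma~\ref{lem:entropy}(i) gives $E|E[N'|\widetilde Y]|^2\le2K$. Since $N'-N=\sqrt{\delta/(1+\delta)}\,(X-X')$ and $E[N|\widetilde Y]=0$,
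\[
E\big|E[m-m'|\widetilde Y]\big|^2=E\big|E[X-X'|\widetilde Y]\big|^2\le2K(1+1/\delta).
\]
Let $\widetilde m=E[X|\widetilde Y]=E[m|\widetilde Y]$. As $E|\widetilde m|^2\le V$,
\begin{equation}\label{eq:step2}
\big|E\ip{m-m'}{\widetilde m}_\Gamma\big|\le\sqrt{2K(1+1/\delta)V}.
\end{equation}

\emph{Step 3.} Put $R=E|m-m'|_\Gamma^2$ and $\Delta=E|m-\widetilde m|_\Gamma^2$. By orthogonality,
\[
E|X-m'|_\Gamma^2=J_1^*+R,\qquad J^*_{1+\delta}=J_1^*+\Delta.
\]
By \eqref{eq:step1} and \eqref{eq:step2},
\begin{align*}
R&=E\ip{m-m'}{m-\widetilde m}_\Gamma+E\ip{m-m'}{\widetilde m}_\Gamma-E\ip{m-m'}{m'}_\Gamma\\
&\le\tfrac12(R+\Delta)+\sqrt{2K}\,\Big(\sqrt{(1+1/\delta)V}+\sqrt{V'}\Big).
\end{align*}
Solving for $R$ proves \eqref{eq:main}.

Finally, \eqref{eq:res} and $X'=Y-Z'$ give $\sqrt{V'}\le\sqrt{V+d}+\sqrt{2d}+2\sqrt K$. For $\delta\le1$, the bracket in \eqref{eq:main} is therefore at most $(1+2\sqrt2)\sqrt{(V+d)/\delta}+2\sqrt K$. This proves \eqref{eq:main2}.
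\end{proof}

Now take $\Gamma=I$ and let $P$ be supported on the unit ball. Define the worst mismatch loss and the sensitivity to noise by
\[
\omega_s(\eps)=\sup\{L(P,P'):\ P'\text{ on the unit ball},\ W_2(P,P')\le\eps\},\qquad
\Delta_s(\delta)=J^*_{(1+\delta)s}-J_s^* .
\]

\begin{theorem}\label{thm:sharp}
Let $P$ be any prior on the unit ball of $\R^d$, let $s>0$, and let $\eps,\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] $\omega_s(\eps)\le\Delta_s(\delta)+5\eps/\sqrt\delta$.
\item[(ii)] If $P$ is supported on a subspace of dimension at most $d/2$, then $\omega_s(\eps)\ge\Delta_s(\eps^2)$. Consequently, along any sequence of such models $(d_n,s_n,P_n)$,
\begin{equation}\label{eq:limit}
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\omega^{(n)}_{s_n}(\eps)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Delta^{(n)}_{s_n}(\delta).
\end{equation}
\item[(iii)] If $\eta\ge10\eps$, then $\omega_s(\eps)\le\eta$ for all $s\in(0,\infty)$ outside a set of $ds/s$-measure at most $200\,\eps^2/\eta^3$.
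\end{enumerate}
\end{theorem}

\begin{proof}
(i) In \eqref{eq:main} take $x_0=0$. Then $V,V'\le1$ and $\sqrt{8sK}\le2W_2(P,P')$. Since $2(\sqrt2+1)<5$, we obtain \eqref{eq:intro} and hence (i).

(ii) Choose orthonormal coordinates in which $X=(X_1,0,0)\in\R^k\times\R^k\times\R^{d-2k}$. Let $\theta=\arctan\eps$, and let $P'$ be the law of $(X_1\cos\theta,X_1\sin\theta,0)$. Then $W_2(P,P')\le2\sin(\theta/2)\le\eps$. The posterior under $P'$ depends on $y$ only through $y_1+y_2\tan\theta$. Under the true model, this statistic is $X_1$ plus white Gaussian noise of variance $(1+\eps^2)s$. Every policy based on it costs at least $J^*_{(1+\eps^2)s}$. Together with (i), this gives
\[
\Delta_s(\eps^2)\le\omega_s(\eps)\le\Delta_s(\eps)+5\sqrt\eps ,
\]
and \eqref{eq:limit} follows.

(iii) Take $\delta=100\eps^2/\eta^2$. By (i), $\omega_s(\eps)>\eta$ implies $\Delta_s(\delta)>\eta/2$. Apply \eqref{eq:mono} to $\varphi(s)=J_s^*\in[0,1]$, and then Markov's inequality.
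\end{proof}

The subspace condition in (ii) can always be met by appending coordinates in which the true state is zero. This does not change $J_s^*$.

The right side of \eqref{eq:limit} is the height of the jump of the limiting optimal cost just above the operating noise level. It can be positive. For the uniform prior on $n$ orthonormal vectors, the limit of $J^*_s$ passes from $0$ to $1$ as $2s\log n$ crosses $1$ \cite{NZ}. Part (i) shows that such jumps are the only obstruction to robustness. Part (iii) shows that few noise levels are affected, even if $P'$ is chosen separately for each level.

The next example, based on the random energy model \cite{Derrida}, shows that the first power of $\eps$ in (i) cannot be improved.

\begin{example}\label{ex:rem}
Let $P$ be the point mass at $0$, so that $\Delta_s\equiv0$. Fix $\eps\in(0,1]$ and put $\eta=\eps/3$. Let $s=r^{-2}$ and $n=\lceil e^{(1-\eta)^2r^2/2}\rceil$, with $r\to\infty$. In $\R^{n+1}$, with basis $e_0,\dots,e_n$, let $P'$ put mass $1-\eps^2/2$ on $\eps e_0/2$ and spread the rest uniformly over $e_1,\dots,e_n$. Then $W_2(P,P')\le\eps$.

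Here $Y=Z/r$, and the likelihood of $x$ is proportional to $\exp(r\ip xZ-r^2|x|^2/2)$. The first atom has posterior weight, before normalization, $\exp(-\eps^2r^2/8+o(r^2))$ in probability. Since $\max_{1\le j\le n}Z_j/r\to1-\eta$ in probability, the heaviest of the other atoms has weight $\exp(-\eta^2r^2/2+o(r^2))$, which is exponentially larger. Thus $E|X'|^2\to1$. Identity \eqref{eq:calib} is invariant under scaling, and with $m=0$ it gives
\[
L(P,P')=E|X'|^2-E\ip Y{X'}\ge1-o(1)-\frac1rE\max_{0\le j\le n}|Z_j|\ge\frac\eps3-o(1).
\]
\hfill$\diamond$
\end{example}

\subsection{Random linear sensors}

Theorem~\ref{thm:gauss} also applies when there are fewer sensors than coordinates. Let $X$ lie in the unit ball of $\R^n$ and let $c(x,u)=|x-u|^2$. The decision maker observes the $k$ pairs
\[
\big(a_i,\ \ip{a_i}X+\sqrt s\,Z_i\big),\qquad i=1,\dots,k,
\]
where the vectors $a_i$ and the scalars $Z_i$ are independent and standard Gaussian.

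\begin{theorem}\label{thm:linear}
For every compact interval $I\subset(0,\infty)$ and every $\eta>0$ there is $\eps>0$ with the following property. For all $n$, $k$ and all priors $P$ on the unit ball, there is a set of Lebesgue measure at most $\eta$ such that, for $s\in I$ outside it, $L(P,P')\le\eta$ for every $P'$ on the unit ball with $W_2(P,P')\le\eps$.
\end{theorem}

\begin{proof}
Add one more sensor. Put $d=k+1$, and let $\Phi$ be the matrix with rows $a_1,\dots,a_d$. Let $m_j$ and $m_j'$ be the two posterior means of $X$ given the first $j$ sensors. The function $\varphi(s)=d^{-1}E|\Phi(X-m_d)|^2$ is nondecreasing and takes values in $[0,1]$.

Given $\Phi$, apply \eqref{eq:main2} to the images of $P$ and $P'$ under $\Phi$, with $x_0=0$. On average over $\Phi$ we have $EV\le d$ and $E[sK]\le d\eps^2/2$. For $\eps\le1$ and $\delta=\eps^{2/3}$, the Cauchy--Schwarz inequality gives
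\[
d^{-1}E|\Phi(m_d-m_d')|^2\le g(s):=\varphi((1+\delta)s)-\varphi(s)+C_I\eps^{2/3}.
\]
By \eqref{eq:mono}, $\int_Ig\le C'_I\eps^{2/3}$.

Let $\mu$ and $\mu'$ be the images under $x\mapsto\ip{a_d}x$ of the two posteriors given the first $k$ sensors. Let $\ell_s(\mu,\mu')$ be their quadratic mismatch loss in the scalar Gaussian channel. By exchangeability of the sensors,
\[
E\,\ell_s(\mu,\mu')=E\ip{a_d}{m_d-m_d'}^2\le g(s).
\]
The means of $\mu$ and $\mu'$ differ by $\zeta=\ip{a_d}{m_k-m_k'}$. Since $a_d$ is independent of the two posteriors, we have $E\zeta^2=L(P,P')$, $E\zeta^4\le48$, and $E\int x^4\,d(\mu+\mu')\le6$.

Fix $b,\tau>0$. The set of triples $(s,\mu,\mu')$ with $s\in I$ and $\int x^4\,d(\mu+\mu')\le b$ is compact for weak convergence, and $\zeta$ is continuous on it. Along a convergent sequence, the output densities and the posterior means converge pointwise. Hence $\ell_s(\mu,\mu')$ is lower semicontinuous, by Fatou's lemma. If it vanishes, the two output densities have the same logarithmic derivative, so they coincide and $\mu=\mu'$. By compactness, $\zeta^2\le\tau+C\ell_s(\mu,\mu')$ on this set, with $C=C(I,b,\tau)$. Its complement has probability at most $6/b$, so
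\[
L(P,P')\le\tau+Cg(s)+\sqrt{288/b}.
\]
Choose $\tau$ and $b$, then $\eps$, and apply Markov's inequality to $g$.
\end{proof}

\subsection{Memoryless channels and general costs}

Let $X\in\A^d$, where $\A$ is a finite set. Given $X$, the observations $Y_1,\dots,Y_d$ are independent, and $Y_i$ has law $Q_{X_i}$ on a standard Borel space. The laws $Q_a$ have positive densities $q_a$ with respect to their average $\nu$. For a probability vector $\mu$ on $\A$, put
\[
Q_\mu=\sum_a\mu(a)Q_a,\qquad q_\mu=\sum_a\mu(a)q_a,\qquad F(\mu,y)(a)=\frac{\mu(a)q_a(y)}{q_\mu(y)}.
\]
The Wasserstein distance $W_H(P,P')$ is the least expected fraction of coordinates that differ in a coupling of $P$ and $P'$.

An \emph{additive cost} has the form $c(x,u)=d^{-1}\sum_ic_i(x_i,u)$. Here $u$ ranges over a compact metric space, and each $c_i$ is continuous with values in $[0,1]$. The action need not decompose over the coordinates. One example is the \emph{quadratic cost} $c_i(a,u)=\frac12|e_a-u_i|^2$, where $u$ is a $d$-tuple of probability vectors and $e_a$ is the point mass at $a$.

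Some condition on the channel is needed, even for product priors.

\begin{example}\label{ex:rank}
Suppose that $Q_\mu=Q_{\mu'}$ for some $\mu\ne\mu'$, and that $Q_a\neq Q_\mu$ for some $a$. Let
\[
\tilde\mu=(1-\eps)\mu+\eps e_a,\qquad P=\mu^{d},\qquad P'=(1-\eps)\tilde\mu^{d}+\eps(\mu')^{d}.
\]
Then $W_H(P,P')\le2\eps$. By the law of large numbers, the posterior weight of the second component tends to $1$ as $d\to\infty$. The quadratic loss tends to $\frac12E|F(\mu,Y_1)-F(\mu',Y_1)|^2$, which is positive and does not depend on $\eps$. \hfill$\diamond$
\end{example}

\begin{assumption}\label{as:channel}
The measures $Q_a$, $a\in\A$, are linearly independent, and $\kappa=\max_{a,b}D(Q_a\|Q_b)$ is finite.
\end{assumption}

This covers binary symmetric channels with crossover probability in $(0,1/2)$, and distinct real symbols in Gaussian noise. By \eqref{eq:K}, $K\le\kappa d\,W_H(P,P')$.

Let $\pi_i$ and $\pi_i'$ be the posterior laws of $X_i$ given $Y$ under $P$ and $P'$. Let $S$ be an independent, uniformly random set of $k$ failed sensors, known to the decision maker. Define
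\[
M(k)=\frac1d\sum_iE\big|e_{X_i}-\Pr(X_i\in\cdot\,|S,Y_{S^c})\big|^2,\qquad
\Delta(\delta)=M(\lfloor\delta d\rfloor)-M(0).
\]
The function $M$ is nondecreasing, takes values in $[0,1]$, and depends only on the true model.

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{as:channel} hold. There is a constant $C$, depending only on $(Q_a)_{a\in\A}$, such that the following hold for every $d$ and every prior $P$ on $\A^d$.
\begin{enumerate}
\item[(i)] For every prior $P'$, every additive cost and every $\delta\in(0,1/2]$,
\begin{equation}\label{eq:finite}
L(P,P')\le\frac1d\sum_iE\|\pi_i-\pi_i'\|_1\le C\bigg(\Delta(\delta)+\sqrt{\frac K{\delta d}}\,\bigg)^{1/2}.
\end{equation}
\item[(ii)] For every $\eps\in(0,1]$ there is a prior $P'$ with $W_H(P,P')\le\eps$ whose loss for the quadratic cost is at least $\Delta(\eps)/2$.
\end{enumerate}
\end{theorem}

We need some estimates for a single sensor, which are proved in Appendix~\ref{app}.

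\begin{lemma}\label{lem:channel}
Under Assumption~\ref{as:channel}, there are a set $\Lambda$ of observations and a constant $C_0\ge1$ with the following properties. Let $\bar q_\mu=q_\mu/Q_\mu(\Lambda)$, regarded as a probability density on $\Lambda$. For all probability vectors $\mu,\mu'$ and all $y\in\Lambda$:
\begin{enumerate}
\item[(a)] $Q_\mu(\Lambda)\ge1/C_0$ and $1/C_0\le\bar q_\mu(y)\le C_0$;
\item[(b)] $|\mu-\mu'|^2/C_0\le D(\bar q_\mu\|\bar q_{\mu'})\le C_0|\mu-\mu'|^2$;
\item[(c)] $|\mu-\mu'|\le C_0|F(\mu,y)-F(\mu',y)|$;
\item[(d)] $\int\|F(\mu,z)-F(\mu',z)\|_1\,Q_\mu(dz)\le2\|\mu-\mu'\|_1$, where the integral is over all observations.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) Let $u$ and $u'$ be the optimal actions at $Y$ under $P$ and $P'$. Almost surely, $\sum_{i,a}\pi'_i(a)[c_i(a,u')-c_i(a,u)]\le0$. The conditional loss given $Y$ is therefore at most
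\[
\frac1d\sum_{i,a}(\pi_i-\pi_i')(a)\,[c_i(a,u')-c_i(a,u)].
\]
This proves the first inequality in \eqref{eq:finite}.

Let $Y_{-i}$ consist of all observations except $Y_i$. Let $\rho_i$ and $\rho_i'$ be the laws of $X_i$ given $Y_{-i}$ under $P$ and $P'$. Thus $\pi_i=F(\rho_i,Y_i)$ and $\pi_i'=F(\rho_i',Y_i)$, and the true law of $Y_i$ given $Y_{-i}$ is $Q_{\rho_i}$.

Put $k=\lfloor\delta d\rfloor$ and fix a set $T$ of $k+1$ coordinates. For $i\in T$, let $\mu_i$ be the true law of $X_i$ given $Y_{T^c}$. It is a fixed function of $Y_{T^c}$. Consider
\[
f(X',Y)=\sum_{i\in T}1_\Lambda(Y_i)\bigg(\frac{\bar q_{\mu_i}(Y_i)}{\bar q_{X_i'}(Y_i)}-1\bigg).
\]
Under $P'\otimes Q$, given $(X',Y_{T^c})$, the summands are independent and bounded by $C_0^2$. They are centered, because $\int_\Lambda(\bar q_\mu/\bar q_a)\,q_a\,d\nu=Q_a(\Lambda)$ for all $\mu$ and $a$. By \eqref{eq:joint} and Lemma~\ref{lem:entropy}(ii),
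\begin{equation}\label{eq:fup}
Ef(X',Y)\le C_0^2\sqrt{2(k+1)K}.
\end{equation}

We now bound the same expectation from below. For $y\in\Lambda$ and any $\rho'$,
\[
\sum_a\frac{F(\rho',y)(a)}{\bar q_a(y)}=\frac{\sum_a\rho'(a)Q_a(\Lambda)}{q_{\rho'}(y)}=\frac1{\bar q_{\rho'}(y)} .
\]
Given $Y$, the variable $X_i'$ has law $F(\rho_i',Y_i)$. The conditional expectation of the $i$th summand given $Y$ is therefore
\[
1_\Lambda(Y_i)\bigg(\frac{\bar q_{\mu_i}(Y_i)}{\bar q_{\rho_i'}(Y_i)}-1\bigg)\ge1_\Lambda(Y_i)\log\frac{\bar q_{\mu_i}(Y_i)}{\bar q_{\rho_i'}(Y_i)} .
\]
The vectors $\mu_i$, $\rho_i$ and $\rho_i'$ are functions of $Y_{-i}$. Given $Y_{-i}$, the right side thus has mean
\[
Q_{\rho_i}(\Lambda)\Big[D(\bar q_{\rho_i}\|\bar q_{\rho_i'})-D(\bar q_{\rho_i}\|\bar q_{\mu_i})\Big]\ge C_0^{-2}|\rho_i-\rho_i'|^2-C_0|\rho_i-\mu_i|^2 .
\]
Also, $F(\mu_i,Y_i)$ is the true law of $X_i$ given $Y_{T^c\cup\{i\}}$. By parts (a) and (c) of Lemma~\ref{lem:channel},
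\[
E|\rho_i-\mu_i|^2\le C_0^3\,E\big|\pi_i-\Pr(X_i\in\cdot\,|Y_{T^c\cup\{i\}})\big|^2.
\]
Combining these estimates with \eqref{eq:fup}, we obtain
\begin{equation}\label{eq:T}
\sum_{i\in T}E|\rho_i-\rho_i'|^2\le C_0^6\sum_{i\in T}E\big|\pi_i-\Pr(X_i\in\cdot\,|Y_{T^c\cup\{i\}})\big|^2+C_0^4\sqrt{2(k+1)K}.
\end{equation}

Divide by $k+1>\delta d$ and average over all $T$. Given $i\in T$, the set $T\setminus\{i\}$ is distributed as $S$ conditioned on $i\notin S$. This event has probability $1-k/d\ge1/2$. By orthogonality,
\[
\Delta(\delta)=\frac1d\sum_iE\big|\pi_i-\Pr(X_i\in\cdot\,|S,Y_{S^c})\big|^2 .
\]
Hence \eqref{eq:T} gives
\[
\frac1d\sum_iE|\rho_i-\rho_i'|^2\le2C_0^6\Delta(\delta)+C_0^4\sqrt{\frac{2K}{\delta d}} .
\]
By Lemma~\ref{lem:channel}(d), $E\|\pi_i-\pi_i'\|_1\le2E\|\rho_i-\rho_i'\|_1$. The Cauchy--Schwarz inequality now gives \eqref{eq:finite}.

(ii) For a set $S$ of $\lfloor\eps d\rfloor$ coordinates, let $P'_S$ be the law of $X$ after these coordinates are overwritten by a fixed symbol. Then $W_H(P,P'_S)\le\eps$. For the quadratic cost, the optimal policy for $P'_S$ reports its posterior marginals, and these do not depend on $Y_S$. The average over $S$ of its true cost is therefore at least $M(\lfloor\eps d\rfloor)/2$. The optimal cost is $M(0)/2$, so some $S$ gives the claim.
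\end{proof}

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{as:channel} hold, and let $P_d$ be a prior on $\A^d$ for each $d$, with sensitivity $\Delta_d$. The following are equivalent.
\begin{enumerate}
\item[(a)] Whenever $W_H(P_d,P_d')\to0$, we have $L(P_d,P_d')\to0$ uniformly over additive costs.
\item[(b)] The same holds for the quadratic cost alone.
\item[(c)] $\Delta_d(\delta_d)\to0$ whenever $\delta_d\to0$.
\end{enumerate}
In that case the conclusion of (a) holds as soon as $D(P_dQ\|P_d'Q)=o(d)$.
\end{corollary}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{thm:finite}(ii). If (c) holds and $K_d=o(d)$, apply \eqref{eq:finite} with $\delta_d=\sqrt{(K_d+1)/d}$. This proves the last statement. It also proves (a), since $K_d\le\kappa d\,W_H(P_d,P'_d)$.
\end{proof}

As in the Gaussian case, every prior is robust at most noise levels. We vary the noise by dropping packets.

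\begin{corollary}\label{cor:drop}
Let Assumption~\ref{as:channel} hold, and let each observation be independently erased with probability $\theta$. For every $d$, $P$ and $\eps\in(0,1]$ there is a function $g$ with $\int_0^{1/2}g(\theta)\,d\theta\le C\eps^{1/6}$ such that $L(P,P')\le g(\theta)$ for all $\theta\le1/2$, all additive costs, and all $P'$ with $W_H(P,P')\le\eps$. The constant $C$ depends only on $(Q_a)_{a\in\A}$.
\end{corollary}

\begin{proof}
For $\theta\le1/2$, the conclusions of Lemma~\ref{lem:channel} hold for the erased channel with the same $\Lambda$ and $\bar q_\mu$, and with the constant $2C_0$. Erasure does not increase $\kappa$. Thus \eqref{eq:finite} holds with a constant that does not depend on $\theta$.

Let $k=\lfloor\delta d\rfloor$, and let $N$ be binomial with parameters $d$ and $\theta$. The sensitivity of the erased channel is at most $E[M(\min(N+k,d))-M(N)]$. When $\theta$ is uniform on $[0,1]$, $N$ is uniform on $\{0,\dots,d\}$. The integral of this bound over $\theta$ is therefore at most $k/(d+1)\le\delta$. Take $\delta=\eps^{1/3}/2$ and apply Jensen's inequality.
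\end{proof}

\section{Robustness for Multi-Stage Problems}\label{sec:multi}

We first show that the preceding results do not extend to general multi-stage problems. We then give two settings in which the upper bounds do extend.

\subsection{A two-stage counterexample}

A constant state $X\in\{0,1\}^d$ is observed at times $0$ and $1$ through independent binary symmetric channels with crossover probability $p$. At time $0$ the controller chooses, for each coordinate, to \emph{stop} at cost $1/10$ or to \emph{continue} at no cost. At time $1$ it must guess each continued coordinate, and it pays $1$ for each wrong guess. The total cost is divided by $d$.

\begin{theorem}\label{thm:planning}
There are sequences of priors, not depending on $p$, such that the following hold for every $p\in[1/5,1/4]$ as $d\to\infty$.
\begin{enumerate}
\item[(i)] For a product prior $P$ and a prior $P'$ with $W_H(P,P')\to0$, we have $L(P,P')\ge1/10-o(1)$.
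\item[(ii)] For two priors $P_0,P_1$ with $W_H(P_0,P_1)\to0$,
\[
\inf_\gamma\max_{j=0,1}\big[J(P_j,Q,\gamma)-J^*(P_j,Q)\big]\ge1/20-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $k=\lfloor\sqrt d\rfloor$ and $n=d-k$, and let $\mathsf U$ be uniform on $\{0,1\}^n$. Draw $2^{\lceil0.3n\rceil}$ independent words from $\mathsf U$, and let $\mathsf C$ be their empirical law.

We use two coding theorems for a memoryless channel whose mutual information under the uniform input is $\iota$ bits. If $\iota<0.3$, the expected total variation distance between the output laws of $\mathsf C$ and $\mathsf U$ tends to zero \cite{HV,Cuff}. If $\iota>0.3$, a word drawn from $\mathsf C$ can be decoded with expected error probability tending to zero \cite{CT}.

Let $h_2$ be the binary entropy function. One observation at $p=1/5$ has $\iota=1-h_2(1/5)<0.28$. Two observations at $p=1/4$ have $\iota=\frac58(1-h_2(1/10))>0.33$. We can therefore fix a code for each $n$ so that both conclusions hold. A larger $p$ is obtained from a smaller one by adding noise. Hence, for every $p\in[1/5,1/4]$, the laws of the first observation under $\mathsf C$ and $\mathsf U$ differ by $o(1)$ in total variation, and two observations suffice to decode under $\mathsf C$.

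Use the other $k$ coordinates as a flag. Let $\mathsf U_j$ and $\mathsf C_j$ be the priors in which all flag coordinates equal $j$ and the remaining coordinates have law $\mathsf U$ or $\mathsf C$. A majority vote at time $0$ recovers $j$ with error probability $o(1/d)$.

For a policy $\gamma$, let $r_j$ be the expected fraction of continued coordinates under $\mathsf U_j$. Under $\mathsf C_j$ this fraction is $r_j+o(1)$, uniformly in $\gamma$. Under $\mathsf U_j$, an optimal guess of a coordinate outside the flag is its first observation, since two conflicting observations produce a tie. This guess is wrong with probability $p$, conditionally on all observations at time $0$. Hence
\begin{equation}\label{eq:two}
J(\mathsf U_j,Q,\gamma)\ge\frac{1-r_j}{10}+pr_j-o(1),\qquad
J(\mathsf C_j,Q,\gamma)\ge\frac{1-r_j}{10}-o(1).
\end{equation}
Continuing everywhere and decoding costs $o(1)$ under $\mathsf C_j$.

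(i) Take $P=\mathsf U_0$ and $P'=(1-1/d)\mathsf U_1+(1/d)\mathsf C_0$. Then $W_H(P,P')\le(k+1)/d$. Modify $\gamma_{P'}$ so that it continues everywhere and decodes whenever the vote returns $0$. This changes the cost under $\mathsf U_1$ by $o(1/d)$ and makes the cost under $\mathsf C_0$ equal to $o(1)$. Optimality of $\gamma_{P'}$ forces $J(\mathsf C_0,Q,\gamma_{P'})=o(1)$. By \eqref{eq:two}, $r_0\to1$ and $J(P,Q,\gamma_{P'})\ge p-o(1)$. Stopping everywhere shows that $J^*(P,Q)\le1/10$.

(ii) Take $P_j=\frac12\mathsf U_j+\frac12\mathsf C_{1-j}$. Then $W_H(P_0,P_1)\le k/d$. Reading the flag and then stopping or continuing gives $J^*(P_j,Q)\le1/20+o(1)$. By \eqref{eq:two} and $p\ge1/5$, every policy satisfies
\[
J(P_0,Q,\gamma)+J(P_1,Q,\gamma)\ge\frac12\sum_{j=0,1}\Big(\frac{1-r_j}5+pr_j\Big)-o(1)\ge\frac15-o(1).
\qedhere
\]
\end{proof}

The product prior in (i) has $\Delta(\delta)\le\delta$. By Theorem~\ref{thm:finite}, the controller's posterior marginals at time $0$ are asymptotically correct on average. Its full posterior, however, is concentrated on a code, so it wrongly expects the next observation to reveal the state. This also shows why the proofs in Section~\ref{sec:single} could not proceed by comparing the two full posteriors.

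\subsection{Linear quadratic control}

Consider
\[
X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=X_t+\sqrt s\,Z_t,\qquad X_0\sim P,
\]
where $X_t\in\R^d$, and $W_t,Z_t$ are standard Gaussian vectors, independent of each other and of $X_0$. For $\beta\in(0,1)$, let
\[
J_\beta(P,Q_s,\gamma)=\frac1dE\sum_{t\ge0}\beta^t\big(|X_t|^2+|U_t|^2\big).
\]

\begin{assumption}\label{as:lq}
There is a symmetric matrix $S\succeq0$ solving the Riccati equation
\[
S=I+\beta A^\top SA-G^\top HG,\qquad H=I+\beta B^\top SB,\qquad G=\beta H^{-1}B^\top SA.
\]
For some $b$, the operator norms of $A$ and $S$ are at most $b$, and $E|X_0|^2\le bd$.
\end{assumption}

The matrix $A$ may be unstable, and the coordinates of $X_0$ may be dependent in any way.

\begin{theorem}\label{thm:lq}
Let Assumption~\ref{as:lq} hold. There is a constant $C=C(b,\beta)$ such that, for all $s\in[1,2]$, all $\eps,\delta\in(0,1]$ and all $P'$ with $W_2(P,P')\le\eps\sqrt d$,
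\begin{equation}\label{eq:lq}
J_\beta(P,Q_s,\gamma_{P'})\le J_\beta^*(P,Q_{(1+\delta)s})+\frac{C\eps}{\sqrt\delta}.
\end{equation}
Moreover, the supremum of $L(P,P')$ over these $P'$ is bounded by a function $g(s)$ with $\int_1^2g(s)\,ds\le C\eps^{2/3}$.
\end{theorem}

\begin{proof}
Put $\Gamma=G^\top HG$. The Riccati equation gives $\|\Gamma\|\le1+b^3$ and
\[
|x|^2+|u|^2+\beta E|Ax+Bu+W_t|_S^2=|x|_S^2+|u+Gx|_H^2+\beta\tr S .
\]
Sum this identity along a trajectory. For a policy with square integrable actions,
\begin{equation}\label{eq:squares}
d\,J_\beta(P,Q_s,\gamma)=E|X_0|_S^2+\frac{\beta\tr S}{1-\beta}+\sum_{t\ge0}\beta^tE|U_t+GX_t|_H^2 .
\end{equation}
Indeed, dropping the terminal term $\beta^NE|X_N|_S^2$ gives the inequality ``$\le$'', and this term tends to zero whenever the left side is finite.

Let $\xi_t$ be the state of the system with zero input, and put $\eta_t=\xi_t+\sqrt sZ_t$. The difference $X_t-\xi_t=Y_t-\eta_t$ is a function of past actions. By induction, $Y_0,\dots,Y_t$ and $\eta_0,\dots,\eta_t$ generate the same $\sigma$-field under every policy. Let $\hat\xi_t$ and $\hat\xi_t'$ be the conditional means of $\xi_t$ given $\eta_0,\dots,\eta_t$ under $P$ and $P'$.

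By \eqref{eq:squares}, the optimal policy for either prior applies $-G$ to the corresponding conditional mean of $X_t$. Under the true model, the $t$th expectation in \eqref{eq:squares} therefore equals
\[
e_t(s):=E|\xi_t-\hat\xi_t|_\Gamma^2\quad\text{for }\gamma_P,\qquad E|\xi_t-\hat\xi_t'|_\Gamma^2\quad\text{for }\gamma_{P'}.
\]
The actions of $\gamma_{P'}$ are square integrable by induction, because the estimate below, applied with $\Gamma=I$, shows that $\xi_t-\hat\xi'_t$ is square integrable.

Let $P_t$ and $P_t'$ be the two conditional laws of $\xi_t$ given $\eta_0,\dots,\eta_{t-1}$, and let $K_t=D(P_tQ_s\|P_t'Q_s)$. Given $X_0=x$, the pair $(\eta_0,\xi_1)$ is Gaussian with mean $(x,Ax)$ and covariance $\mathrm{diag}(sI,I)$. All observations are generated from this pair by noise independent of $X_0$. The chain rule, data processing and \eqref{eq:K} give
\[
\sum_{t\ge0}EK_t\le\tfrac12(1+b^2)\,d\eps^2 .
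\]

Apply \eqref{eq:main2} conditionally to $P_t$ and $P_t'$, with the weight $\Gamma/(1+b^3)$. Take $x_0=0$ for $t=0$ and $x_0=A\eta_{t-1}$ for $t\ge1$. In the latter case $\xi_t-x_0=W_{t-1}-\sqrt sAZ_{t-1}$, so in both cases $EV\le Cd$.

After averaging, the first term on the right of \eqref{eq:main2} is the optimal filtering error when only the last observation has variance $(1+\delta)s$. Degrading the earlier observations as well can only increase this error. Thus
\[
E|\xi_t-\hat\xi_t'|_\Gamma^2\le e_t((1+\delta)s)+C\sqrt{d\,EK_t/\delta}+C\,EK_t\le e_t((1+\delta)s)+\frac{Cd\eps}{\sqrt\delta}.
\]
Substitution in \eqref{eq:squares} proves \eqref{eq:lq}.

Finally, $J_\beta^*(P,Q_s)$ is nondecreasing in $s$. It is at most $C$ for $s\le4$, since $e_t(s)\le\|\Gamma\|sd$. Take $\delta=\eps^{2/3}$ and apply \eqref{eq:mono} to $\varphi(s)=J_\beta^*(P,Q_{\min(s,4)})$.
\end{proof}

\subsection{A remark on controlled filters and long-run averages}

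The obstruction in Theorem~\ref{thm:planning} concerns planning. The bound for the filter itself extends to arbitrary dynamics.

Let $X_t\in\A^d$ follow any controlled transition kernel, and let it be observed at each time through the channel of Assumption~\ref{as:channel}. Fix any policy. Let $\pi_{t,i}$ and $\pi'_{t,i}$ be the marginals of the filters started from $P$ and $P'$, both driven by the true observations and actions. Let $\bar\Delta_t(\delta)$ be the expectation of $\Delta(\delta)$, computed for the true law of $X_t$ given the earlier observations.

\begin{corollary}\label{cor:filter}
With the constant of Theorem~\ref{thm:finite}, for every $N\ge1$ and $\delta\in(0,1/2]$,
\[
\frac1{Nd}\sum_{t<N}\sum_iE\|\pi_{t,i}-\pi'_{t,i}\|_1\le C\bigg(\frac1N\sum_{t<N}\bar\Delta_t(\delta)+\sqrt{\frac{D(P\|P')}{\delta dN}}\,\bigg)^{1/2}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:finite} conditionally on the past, and let $K_t$ be the corresponding relative entropy. By the chain rule and data processing, $\sum_tEK_t\le D(P\|P')$. Conclude by Jensen's inequality.
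\end{proof}

For uniform $P'$ we have $D(P\|P')\le d\log|\A|$. Thus a filter that knows nothing about $P$ becomes accurate on average within a time independent of $d$, up to the sensitivity of the true filter to sensor failures.

\section{Implications for Learning Priors}\label{sec:learn}

The quantity $K$ is the excess expected negative log-likelihood of the observation under $P'$. Corollary~\ref{cor:iff} thus shows that, when condition (c) holds, it is enough to fit the noisy observations with excess log-loss $o(d)$. For stationary priors that condition always holds.

\begin{theorem}\label{thm:stationary}
Let Assumption~\ref{as:channel} hold, and let $P_d$ be the law of $d$ consecutive symbols of a stationary $\A$-valued process.
\begin{enumerate}
\item[(i)] If $D(P_dQ\|P_d'Q)=o(d)$, then $L(P_d,P_d')\to0$ uniformly over additive costs. This applies in particular if $W_H(P_d,P_d')\to0$ or $D(P_d\|P_d')=o(d)$. The priors $P_d'$ need not be stationary.
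\item[(ii)] There is one sequence $P_d'$, depending only on $\A$, for which this conclusion holds for every stationary process and every channel satisfying Assumption~\ref{as:channel}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Extend the process and its observations to all integer indices. Let $v_r$ be the minimum mean square error of $e_{X_0}$ given $Y_{-r},\dots,Y_r$. By martingale convergence, $v_r$ decreases to the error $v_\infty$ given all observations. For every $d$ we have $M(0)\ge v_\infty$.

All but $2r$ coordinates have a full window of radius $r$ inside $\{1,\dots,d\}$. Such a window meets a random set of $\lfloor\delta d\rfloor$ failed sensors with probability at most $(2r+1)\delta$. Therefore
\[
\Delta_d(\delta)\le v_r-v_\infty+(2r+1)\delta+2r/d\qquad\text{for every }r .
\]
This verifies condition (c) of Corollary~\ref{cor:iff}.

(ii) We use a standard universal mixture \cite{Ryabko}. Enumerate as $P^{(1)},P^{(2)},\dots$ the Markov chains of all finite orders that have positive rational transition probabilities and uniform initial symbols. Put $P'_d=\sum_j2^{-j}P_d^{(j)}$. If $P^{(j)}$ has order $r$, then
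\[
\limsup_{d\to\infty}\frac1dD(P_d\|P_d')\le E\big[-\log P^{(j)}(X_0|X_{-r},\dots,X_{-1})\big]-h,
\]
where $h$ is the entropy rate of the true process. The infimum of the right side over the chains of order $r$ is $H(X_0|X_{-r},\dots,X_{-1})-h$, which tends to zero as $r\to\infty$. Now apply (i).
\end{proof}

Universal denoisers of a different form are known \cite{DUDE}, and universal probability assignments have been used for causal estimation and estimation with finite lookahead \cite{Ding}. Baron \cite{Baron} proposed the ordinary Bayes rule for a universal prior and expected it to be asymptotically optimal for memoryless channels. Theorem~\ref{thm:stationary} proves this for finite alphabets under Assumption~\ref{as:channel}, for every prior with $D(P_d\|P'_d)=o(d)$.

\section{Conclusion}

In the single-stage models of Theorems~\ref{thm:sharp} and~\ref{thm:finite}, robustness to incorrect priors in high dimension is governed by one property of the true model: its sensitivity to a slight degradation of the sensors. This sensitivity is small at most noise levels for every prior. For finite alphabets it vanishes asymptotically at every noise level when the prior is stationary.

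The comparison extends to linear quadratic control, where the optimal action depends only on the current conditional mean. It fails for general multi-stage problems, because a small error in the prior can change what the controller expects to learn later. The linear dependence on $\eps$ in Theorem~\ref{thm:sharp}(i) is optimal. We do not claim that the exponents in Corollary~\ref{cor:drop} and Theorem~\ref{thm:lq} are optimal.

\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
We may assume that $0<q_a\le|\A|$ everywhere. Let $\Lambda=\{y:\min_aq_a(y)\ge\lambda\}$. As $\lambda\downarrow0$, the matrix $(\int_\Lambda q_aq_b\,d\nu)_{a,b}$ converges to the Gram matrix of the $q_a$, which is positive definite. Fix $\lambda>0$ so small that the restrictions of the $q_a$ to $\Lambda$ are linearly independent.

(a) On $\Lambda$ we have $\lambda\le q_\mu\le|\A|$, and $0<\lambda\nu(\Lambda)\le Q_\mu(\Lambda)\le1$.

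(b) By these bounds, $\mu\mapsto\bar q_\mu(y)$ is Lipschitz, uniformly in $y\in\Lambda$. The upper bound follows from
\[
D(\bar q_\mu\|\bar q_{\mu'})\le\int_\Lambda\frac{(\bar q_\mu-\bar q_{\mu'})^2}{\bar q_{\mu'}}\,d\nu .
\]
For the lower bound, put $v=\mu/Q_\mu(\Lambda)$ and $v'=\mu'/Q_{\mu'}(\Lambda)$. Then $\bar q_\mu-\bar q_{\mu'}=\sum_a(v-v')(a)q_a$ on $\Lambda$. Linear independence gives $\|v-v'\|_1\le C\int_\Lambda|\bar q_\mu-\bar q_{\mu'}|\,d\nu$. Since $\mu=v/\|v\|_1$ and $\|v\|_1\ge1$, we have $\|\mu-\mu'\|_1\le2\|v-v'\|_1$. Pinsker's inequality completes the argument.

(c) The vector $\mu$ is the normalization of $(F(\mu,y)(a)/q_a(y))_{a\in\A}$. For $y\in\Lambda$, the weights $1/q_a(y)$ lie in $[1/|\A|,1/\lambda]$. Hence this map is Lipschitz on the simplex, uniformly in $y\in\Lambda$.

(d) We have
\[
q_\mu(z)\,[F(\mu,z)-F(\mu',z)](a)=(\mu-\mu')(a)\,q_a(z)+\big(q_{\mu'}(z)-q_\mu(z)\big)F(\mu',z)(a).
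\]
Take absolute values, sum over $a$, and integrate against $\nu$. Each of the two terms contributes at most $\|\mu-\mu'\|_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCPS} {\sc J. Barbier, W.-K. Chen, D. Panchenko and M. S\'aenz}, {\em Performance of Bayesian linear regression in a model with mismatch}, arXiv:2107.06936, 2021.

\bibitem{Baron} {\sc D. Baron}, {\em Information complexity and estimation}, arXiv:1108.1022, 2011.

\bibitem{BLM} {\sc S. Boucheron, G. Lugosi and P. Massart}, {\em Concentration Inequalities}, Oxford Univ. Press, 2013.

\bibitem{CT} {\sc T. M. Cover and J. A. Thomas}, {\em Elements of Information Theory}, 2nd edition, Wiley, 2006.

\bibitem{Cuff} {\sc P. Cuff}, {\em Distributed channel synthesis}, IEEE Trans. Inform. Theory, 59, 2013.

\bibitem{Derrida} {\sc B. Derrida}, {\em Random-energy model: An exactly solvable model of disordered systems}, Phys. Rev. B, 24, 1981.

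\bibitem{Ding} {\sc C. Ding, A. R. Gorle, J. Jeong, N. Sagan and T. Weissman}, {\em Information-computation trade-offs in non-linear transforms}, arXiv:2506.15948, 2025.

\bibitem{GD} {\sc A. E. Gelfand and D. K. Dey}, {\em Bayesian model choice: Asymptotics and exact calculations}, J. Roy. Statist. Soc. Ser. B, 56, 1994.

\bibitem{HV} {\sc T. S. Han and S. Verd\'u}, {\em Approximation theory of output statistics}, IEEE Trans. Inform. Theory, 39, 1993.

\bibitem{Jalal} {\sc A. Jalal, S. Karmalkar, A. G. Dimakis and E. Price}, {\em Instance-optimal compressed sensing via posterior sampling}, Proc. ICML, 2021.

\bibitem{JZ} {\sc W. Jiang and C.-H. Zhang}, {\em General maximum likelihood empirical Bayes estimation of normal means}, Ann. Statist., 37, 2009.

\bibitem{KY} {\sc A. D. Kara and S. Y\"uksel}, {\em Robustness to incorrect priors in partially observed stochastic control}, SIAM J. Control Optim., 57, 2019.

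\bibitem{KY2} {\sc A. D. Kara and S. Y\"uksel}, {\em Robustness to incorrect system models in stochastic control}, SIAM J. Control Optim., 58, 2020.

\bibitem{MBB} {\sc Y. Ma, D. Baron and A. Beirami}, {\em Mismatched estimation in large linear systems}, arXiv:1505.03941, 2015.

\bibitem{MY} {\sc C. McDonald and S. Y\"uksel}, {\em Robustness to incorrect priors and controlled filter stability in partially observed stochastic control}, SIAM J. Control Optim., 60, 2022.

\bibitem{Mont} {\sc A. Montanari}, {\em Estimating random variables from random sparse observations}, Eur. Trans. Telecommun., 19, 2008.

\bibitem{NZ} {\sc J. Niles-Weed and I. Zadik}, {\em The all-or-nothing phenomenon in sparse tensor PCA}, Proc. NeurIPS, 2020.

\bibitem{Nish} {\sc H. Nishimori}, {\em Statistical Physics of Spin Glasses and Information Processing}, Oxford Univ. Press, 2001.

\bibitem{PW} {\sc Y. Polyanskiy and Y. Wu}, {\em Wasserstein continuity of entropy and outer bounds for interference channels}, IEEE Trans. Inform. Theory, 62, 2016.

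\bibitem{RvH} {\sc P. Rebeschini and R. van Handel}, {\em Phase transitions in nonlinear filtering}, Electron. J. Probab., 20, 2015.

\bibitem{Ryabko} {\sc B. Ya. Ryabko}, {\em Twice-universal coding}, Problems Inform. Transmission, 20, 1984.

\bibitem{SG} {\sc S. Saha and A. Guntuboyina}, {\em On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising}, Ann. Statist., 48, 2020.

\bibitem{Stein} {\sc C. M. Stein}, {\em Estimation of the mean of a multivariate normal distribution}, Ann. Statist., 9, 1981.

\bibitem{Verdu} {\sc S. Verd\'u}, {\em Mismatched estimation and relative entropy}, IEEE Trans. Inform. Theory, 56, 2010.

\bibitem{DUDE} {\sc T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u and M. J. Weinberger}, {\em Universal discrete denoising: Known channel}, IEEE Trans. Inform. Theory, 51, 2005.

\bibitem{WV} {\sc Y. Wu and S. Verd\'u}, {\em Functional properties of minimum mean-square error and mutual information}, IEEE Trans. Inform. Theory, 58, 2012.

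\end{thebibliography}
\end{document}
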